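\documentclass[letterpaper,onecolumn,12pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\F}{\mathbb F}
\newcommand{\M}{\mathcal M}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem*{theo}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\begin{document}
\title{Generalized rank weights: duality from a nearest subspace}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $C$ be an $\F_{q^m}$-linear code of length $n$. Ducoat proved in \cite{duc} that the generalized rank weights of $C$, in the sense of Kurihara, Matsumoto and Uyematsu \cite{kuri}, and those of its dual code satisfy the analogue of Wei's duality theorem \cite{wei}. We give a short, self-contained proof, valid for all $q$, $m$ and $n$. Among the Frobenius-invariant subspaces of dimension $j-1$ or $j$, choose one that is nearest to $C$ in the subspace distance. If it has dimension $j$, then $j$ is a generalized rank weight of $C$. If not, then by symmetry $n+1-j$ is a generalized rank weight of the dual code. Counting finishes the proof. The strict monotonicity of the weights is not used, and follows as a corollary.
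\end{abstract}

\section{Introduction}

Fix a prime power $q$ and integers $m,n\geq 1$. All subspaces and dimensions are taken over $\F_{q^m}$, and a linear code of length $n$ is a subspace of $\F_{q^m}^n$. We write $V^\perp$ for the orthogonal of a subspace $V$ under the form $\langle x,y\rangle=\sum_{i=1}^n x_iy_i$. The Frobenius map $x\mapsto x^q=[x_1^q,\dots,x_n^q]$ is a permutation of $\F_{q^m}^n$. We write $V^q$ for the image of $V$, and
$$\Gamma=\{V \text{ subspace of } \F_{q^m}^n \mid V^q=V\}$$
for the set of \emph{invariant} subspaces.

The rank metric on $\F_{q^m}^n$ was studied by Gabidulin \cite{gabi} and Roth \cite{roth}. Counterparts of Wei's generalized Hamming weights \cite{wei} for this metric were proposed, with a view to secure network coding, by Oggier and Sboui \cite{fred} and by Kurihara, Matsumoto and Uyematsu \cite{kuri}. Following \cite{kuri}, the \emph{generalized rank weights} of a linear code $C$ of dimension $k$ are the integers
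$$\M_r(C)=\min\{\dim V\mid V\in\Gamma,\ \dim(C\cap V)\geq r\},\qquad 1\leq r\leq k.$$
These minima exist because $\F_{q^m}^n\in\Gamma$. Our subject is the following theorem of Ducoat (\cite{duc}, Theorem I.3).

\begin{thm}\label{main}
For every linear code $C\subset\F_{q^m}^n$ of dimension $k$,
$$\{\M_r(C)\mid 1\leq r\leq k\}=\{1,\dots,n\}\setminus\{n+1-\M_s(C^\perp)\mid 1\leq s\leq n-k\}.$$
\end{thm}

The simplest earlier proofs that we know of for statements of this type follow one of two routes.

The first route is that of \cite{wei} and \cite{duc}. It was streamlined by Britz \textit{et al.} for demi-matroids (\cite{britz}, Lemma 5 and Theorem 13), and by Di Giusto, Gorla and Ravagnani in a setting that includes Theorem \ref{main} (\cite{dgr}, Lemmas 2.15 and 2.17, Theorem 2.18). It has three stages. One proves that the weights increase strictly. One then proves an inequality with a shifted index, namely $\M_t(C)\leq n-\M_s(C^\perp)$ for $t=k+s-\M_s(C^\perp)$. Finally one combines this inequality with its dual to rule out $\M_r(C)+\M_s(C^\perp)=n+1$, and concludes by counting.

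The second route is due to Forney \cite{forney}; see also \cite{randriam} for matroids and \cite{xkh} for a general version that covers the rank metric. One introduces the profile
$$K_j(C)=\max\{\dim(C\cap V)\mid V\in\Gamma,\ \dim V=j\},$$
shows that its increments are $0$ or $1$, identifies the weights with its jumps, and computes the profile of $C^\perp$ from that of $C$. Further derivations of Theorem \ref{main} were given by Mart\'inez-Pe\~nas \cite{mp} and, for non-degenerate codes, by Borello, Polverino and Zullo \cite{bpz}.

In this paper we replace these stages by a single extremal choice. For each $j$, we take an invariant subspace of dimension $j-1$ or $j$ that is nearest to $C$ in the subspace distance of K\"otter and Kschischang \cite{kk}. One inequality and a symmetry then show that $j$ is of the form $\M_r(C)$ or $n+1-\M_s(C^\perp)$. Since there are only $n$ such expressions, nothing else has to be proved. We need no monotonicity theorem, no shifted index, no separate argument for disjointness and no profile. We also do not need the fact that an invariant subspace has a basis in $\F_q^n$.

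The ingredients are known. That orthogonality preserves the subspace distance is observed in \cite{kk}; it is a symmetric form of the identity for $\dim(C^\perp\cap V^\perp)$ on which both routes rest. The remark that a covering of $\{1,\dots,n\}$ by the two sets must be a partition appears in \cite{xkh} (Theorem 2.2, (4)$\Rightarrow$(3)), where the covering itself is deduced from disjointness and monotonicity. The closest earlier argument is Forney's, since our choice implicitly compares $K_{j-1}(C)$ with $K_j(C)$. Our contribution is to obtain the covering directly, by minimizing a self-dual quantity over two consecutive dimensions at once.

Section II proves the facts from linear algebra that we use. Section III proves Theorem \ref{main}, and deduces from it the monotonicity of the weights, the generalized Singleton bounds and their equality case.

\section{General properties of invariant subspaces and of the subspace distance}

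We need two properties of $\Gamma$. The first is Lemma III.1 of \cite{duc}, which we reprove.

\begin{lem}\label{inv}
Let $V\in\Gamma$. Then
\begin{enumerate}
\item $V^\perp\in\Gamma$;
\item if $\dim V\leq l\leq n$, then $V$ lies in an element of $\Gamma$ of dimension $l$.
\end{enumerate}
\end{lem}

\begin{proof}
1) From $\langle x^q,y^q\rangle=\langle x,y\rangle^q$ we get $(V^\perp)^q=(V^q)^\perp=V^\perp$.

2) Adjoin vectors of the canonical basis to $V$, one at a time, until the span has dimension $l$. These vectors are fixed by the Frobenius map, so the span is invariant.
\end{proof}

The \emph{subspace distance} \cite{kk} between two subspaces $A$ and $B$ of $\F_{q^m}^n$ is
$$\delta(A,B)=\dim(A+B)-\dim(A\cap B)=\dim A+\dim B-2\dim(A\cap B).$$
Taking orthogonals exchanges sums with intersections, and dimensions with codimensions. Hence
\begin{equation}\label{iso}
\delta(A^\perp,B^\perp)=\bigl(n-\dim(A\cap B)\bigr)-\bigl(n-\dim(A+B)\bigr)=\delta(A,B).
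\end{equation}

\section{Duality and nearest subspaces: proof of Theorem \ref{main}}

We prove the theorem in the following form, which contains the statement of Section I.

\begin{theo}
For every linear code $C\subset\F_{q^m}^n$ of dimension $k$, the list
\begin{equation}\label{list}
\M_1(C),\ \dots,\ \M_k(C),\quad n+1-\M_1(C^\perp),\ \dots,\ n+1-\M_{n-k}(C^\perp)
\end{equation}
is a permutation of $1,\dots,n$.
\end{theo}

\begin{proof}
The list has $n$ terms, so it suffices to show that each $j\in\{1,\dots,n\}$ occurs in it. Among the elements of $\Gamma$ of dimension $j-1$ or $j$ (coordinate subspaces are examples), choose $V$ with $\delta(C,V)$ minimal.

1) \emph{Suppose that $\dim V=j$.} Put $r=\dim(C\cap V)$. No $U\in\Gamma$ of dimension less than $j$ satisfies $\dim(C\cap U)\geq r$. Indeed, by Lemma \ref{inv} we could enlarge such a $U$ to have dimension $j-1$, and it would then be nearer to $C$ than $V$ is:
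$$\delta(C,U)\leq k+(j-1)-2r<k+j-2r=\delta(C,V).$$
Therefore $r\geq 1$ (take $U=\{0\}$) and $\M_r(C)=j$.

2) \emph{Suppose that $\dim V=j-1$.} By Lemma \ref{inv}, the map $U\mapsto U^\perp$ is a bijection from the elements of $\Gamma$ of dimension $j-1$ or $j$ onto those of dimension $n+1-j$ or $n-j$. By \eqref{iso}, $V^\perp$ is nearest to $C^\perp$ among the latter, and it has the larger dimension $n+1-j$. Case 1), applied to $(C^\perp,V^\perp,n+1-j)$ in place of $(C,V,j)$, gives $\M_s(C^\perp)=n+1-j$ for some $1\leq s\leq n-k$.

In both cases $j$ occurs in \eqref{list}.
\end{proof}

The proof uses only that $\Gamma$ contains $\{0\}$ and satisfies Lemma \ref{inv}. With the coordinate subspaces in place of $\Gamma$, the same lines prove Wei's original theorem (\cite{wei}, Theorem 3).

The monotonicity property and the generalized Singleton bounds of \cite{kuri} now follow at once.

\begin{cor}\label{mono}
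Let $C\subset\F_{q^m}^n$ be a linear code of dimension $k\geq 1$. Then
$$1\leq\M_1(C)<\dots<\M_k(C)\leq n,$$
and $\M_r(C)\leq n-k+r$ for all $1\leq r\leq k$.
\end{cor}

\begin{proof}
The weights are non-decreasing by definition, and they are distinct elements of $\{1,\dots,n\}$ because \eqref{list} is a permutation. The bound holds because $k-r$ of them exceed $\M_r(C)$.
\end{proof}

A code with $\M_r(C)=n-k+r$ is called $r$-MRD. We finish with Ducoat's characterization of these codes (\cite{duc}, Corollary III.3; the statement there is printed with $\M_r(C^\perp)$, but its proof concerns $\M_1(C^\perp)$, as below).

\begin{cor}
Let $C\subset\F_{q^m}^n$ be a linear code of dimension $k<n$, and let $1\leq r\leq k$. Then $C$ is $r$-MRD if and only if $\M_1(C^\perp)\geq k-r+2$.
\end{cor}

\begin{proof}
By Corollary \ref{mono}, $C$ is $r$-MRD exactly when all of $n-k+r,\dots,n$ are generalized rank weights of $C$. By Theorem \ref{main}, the largest element of $\{1,\dots,n\}$ that is not such a weight is $n+1-\M_1(C^\perp)$. So the condition reads $n+1-\M_1(C^\perp)<n-k+r$, which is the stated inequality.
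\end{proof}

\end{document}
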